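# Neuron Pursuit Can Need Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron Pursuit (NP), proposed by Kumar and Haupt, trains a feed-forward network by repeatedly adding the neuron best correlated with the residual and then retraining all the weights. It resembles Orthogonal Matching Pursuit, which fits $n$ samples in at most $n$ iterations. The first part of this paper shows that NP can need exponentially many. For ReLU and Leaky ReLU, we construct $n$ samples in $\mathbb R^3$ that $n$ neurons can fit exactly, but on which NP, at every depth, removes less than 1% of the training loss in $2^{(n-22)/16}$ iterations. Each of these iterations adds an optimal neuron and strictly lowers the loss, and no neuron is ever pruned. The bound survives finite training time, gradient descent with small steps, and small perturbations of the data. The second part shows that two-layer NP terminates whenever its training phases converge, and that for univariate regression its worst-case number of iterations is $2^{\Theta(n)}$.

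## 1 Introduction

Neural networks trained from small initialization often learn in stages, with new neurons becoming active as the trajectory leaves each saddle point (Jacot et al., 2021; Pesme and Flammarion, 2023). This has inspired algorithms that carry out the stages explicitly (Li et al., 2021; Kunin et al., 2025). Neuron Pursuit (Kumar and Haupt, 2025) does so for deep homogeneous networks. It inserts a small neuron along a maximizer of the Neural Correlation Function (NCF), and then trains the enlarged network.

Kumar and Haupt show that, for sufficiently smooth activations, an insertion lowers the loss whenever the NCF has a positive maximum. They also show that NP on diagonal linear networks coincides with Orthogonal Matching Pursuit (OMP; Pati et al., 1993), provided that every training phase reaches a global minimum. They leave convergence guarantees open. Other ways of growing a network do have guarantees (Bengio et al., 2005; Bach, 2017). In particular, Verbockhaven et al. (2024) give conditions under which a variant of their method fits $n$ samples with $n$ insertions. It is natural to hope that NP needs at most polynomially many.

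The closest lower bounds concern convex problems and follow the tradition of Klee and Minty (1972). The Lasso path can have exponentially many pieces (Mairal and Yu, 2012). De Loera et al. (2018) proved an exponential bound for the minimum-norm-point method of Wolfe (1976) under one insertion rule. Disser and Mosis (2026) did so for Wolfe's original rule and for the Lawson–Hanson algorithm.

These results do not transfer to NP. They use a finite, freely designed dictionary whose atoms never move. They also depend on discarding atoms, since a method that reoptimizes over all its earlier choices never selects an atom twice. NP chooses from a continuum of neurons in all layers, moves them during training, and keeps all of them. Exponential bounds on the running time of gradient descent (Du et al., 2017; Shamir, 2019) do not apply either, because one iteration of NP may train for arbitrarily long.

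### 1.1 Our Contributions

Theorem 1 gives a dataset in dimension three on which NP needs $2^{\Omega(n)}$ iterations, and so builds a network of width $2^{\Omega(n)}$. The same dataset works at every depth and for every way of breaking ties. Thus the descent property cannot be strengthened to any bound polynomial in the number of samples, the dimension and the bit length of the data. Corollary 2 extends the result to a finite implementation with gradient descent, on an open set of datasets.

Theorem 3 shows that exponential growth is the right order. It proves finite termination for two-layer networks, and gives bounds for univariate regression that match up to the constant in the exponent.

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The Euclidean norm is $\|\cdot\|$, and $a_i$ is the $i$th entry of $\mathbf a$. Inputs are *non-parallel* if they are nonzero and none is a multiple of another.

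## 2 Background

**Feed-forward networks.** Fix $\alpha\in[0,1)$ and $\sigma(x)=\max(x,\alpha x)$. For depth $L\ge2$, the output, residuals and loss are
$$f(\mathbf x)=\mathbf W_L\sigma(\cdots\sigma(\mathbf W_1\mathbf x)),\qquad r_i=y_i-f(\mathbf x_i),\qquad \mathcal L=\tfrac12\sum_{i=1}^n r_i^2 .$$

**Gradient flow.** Consider the vectors returned by back-propagation when each occurrence of $\sigma'(0)$ is given any value in $[\alpha,1]$. A *gradient flow* is an absolutely continuous curve $\mathbf W(t)$ such that $-\dot{\mathbf W}$ lies in their convex hull for almost every $t$. This includes all Clarke subgradient flows, and our results hold for every such curve.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds whatever values are given to $\sigma'(0)$, and
$$\dot{\mathcal L}=-\|\dot{\mathbf W}\|^2\quad\text{almost everywhere.}\tag{1}$$
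Since $x\sigma'(x)=\sigma(x)$, each hidden neuron conserves the difference between the squared norms of its incoming and outgoing weights (Du et al., 2018).

### 2.1 Neuron Pursuit

The first iteration takes one neuron per layer and maximizes $\sum_i y_if(\mathbf x_i)$ over weights of total norm one. It multiplies a maximizer by a small $\delta>0$, and then trains.

For later iterations, let $\boldsymbol\phi_l(\mathbf x)$ be the output of layer $l$, with $\boldsymbol\phi_0(\mathbf x)=\mathbf x$. Let $\boldsymbol\chi_l(\mathbf x)$ be the gradient of $f(\mathbf x)$ with respect to the pre-activations of layer $l$. The NCF of hidden layer $l$ is
$$\mathcal N_l(\mathbf a,\mathbf b)=\sum_i r_i\,\boldsymbol\chi_{l+1}(\mathbf x_i)^\top\mathbf b\;\sigma\big(\mathbf a^\top\boldsymbol\phi_{l-1}(\mathbf x_i)\big).$$
NP maximizes it over $l\in[L-1]$ and $\|\mathbf a\|^2+\|\mathbf b\|^2=1$. It adds to that layer a neuron with incoming weights $\delta\mathbf a$ and outgoing weights $\delta\mathbf b$, and trains all the weights.

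### 2.2 Ending a Training Phase

Algorithm 1 of Kumar and Haupt (2025) passes to the limit of each training phase, whereas an implementation must stop earlier. We allow both. A *$(T,\epsilon)$-run* trains by gradient flow and ends each phase in one of two ways:

- at the limit of the flow, when it exists; or
- at any time $t\ge T$ with $\mathcal L(t-T)-\mathcal L(t)\le\epsilon$.

## 3 The Number of Iterations of Neuron Pursuit

### 3.1 An Informal Analysis

On inputs $(x,1)$, a two-layer network is a linear spline, and each neuron contributes a knot. NP inserts balanced neurons, so their outgoing weights can never change sign. If knots stayed in place, reversing the bend at a knot would require a neuron of the opposite sign.

We arrange the candidate knots in $k$ modules of three. Each module receives a signal from the next one. Whenever this signal changes sign, in either direction, the signal passed on to the previous module changes sign twice. One sign change in module $k$ therefore forces $2^k$ insertions.

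Three further ingredients make NP follow this counter.

*Knots must stay in place.* Knots can be attracted to data points (Williams et al., 2019). We replace each point by four nearby points with oscillating labels. They barely change the value of the NCF, but give it sharp peaks that hold the knots exactly.

*Old neurons must not return.* After finite training, an unwanted neuron is small but nonzero, and could grow again. We add a third coordinate and ten auxiliary samples. An unwanted neuron then rotates into a region that it cannot leave and in which it can only shrink.

*Deeper layers must not be selected.* A constant offset in the labels makes the first iteration build a path of weights of size about one. New first-layer neurons benefit from this path, while the inputs to deeper layers are almost constant.

### 3.2 Main Results

**Theorem 1.** *For every $\alpha\in[0,1)$ and $k\ge1$, there are $\delta_0,T_0>0$ and a dataset of $n=16k+22$ samples, with non-parallel inputs in $\mathbb R^3$, $\|\mathbf x_i\|\le2$ and $|y_i|\le17$, that have the following property. For every $L\ge2$ and $\delta\in(0,\delta_0]$ there is $\epsilon_0>0$ such that every $(T,\epsilon)$-run with $T\ge T_0$ and $\epsilon\le\epsilon_0$ satisfies*
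$$\mathcal L>0.99\,\mathcal L(\mathbf 0)\quad\text{after }2^k\text{ iterations.}$$
*Every insertion during these iterations has positive NCF value and strictly lowers the loss. For fixed $\alpha$, each entry of the dataset is a rational number with $O(n^2)$ bits.*

Zero loss is attainable on this dataset with $n$ neurons in the first layer and two in each further hidden layer (Appendix B.3). The slowdown is not caused by a vanishing NCF, which is the obstruction discussed by Kumar and Haupt. It is not caused by stopping too early either, since $T$ may be arbitrarily large and $\epsilon$ arbitrarily small. The proof is in Appendix B.1.

The next result removes the remaining idealizations.

**Corollary 2.** *Fix $L,\delta,T$ and $\epsilon>0$ as in Theorem 1. There is $\eta_0>0$ such that $\mathcal L>0.99\,\mathcal L(\mathbf 0)$ still holds after $2^k$ iterations under all of the following changes:*

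1. *Every entry of the dataset is perturbed by at most $\eta_0$.*
2. *Every maximization is solved up to an additive error $\eta_0$.*
3. *Training uses gradient descent with step $\eta\le\eta_0$, in blocks of $\lceil T/\eta\rceil$ steps, and stops after the first block that lowers the loss by at most $\epsilon$.*

We now turn to upper bounds.

**Theorem 3.** *Consider runs in which every training phase converges and is taken to its limit.*

1. *Let $L=2$, and take any $n$ samples with non-parallel inputs in $\mathbb R^d$. For all sufficiently small $\delta$, NP reaches zero loss within $(2n+1)^{dn}$ iterations, and within $16^n$ iterations if $d=2$.*
2. *For every $k\ge1$ there are $n=16k+12$ samples with distinct inputs $(x_i,1)\in\mathbb R^2$ such that, for every $L\ge2$ and all sufficiently small $\delta$, the first $2^k$ training phases converge and leave $\mathcal L>0.99\,\mathcal L(\mathbf 0)$.*

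The proofs of Corollary 2 and Theorem 3 are in Appendices B.2 and B.3.

### 3.3 Additional Discussion

**Comparison with OMP.** Suppose a two-layer network selects neurons as NP does, but freezes their incoming weights and refits the outgoing weights by least squares. Each new feature then lies outside the span of the earlier ones, so $n$ iterations suffice. Replacing this refit by gradient training of all the weights raises the worst case from $n$ to $2^{\Omega(n)}$.

**Scope.** The construction is a worst case, with exponentially small gaps between inputs. It does not rule out polynomial bounds for well-separated or random data. Corollary 2 does not cover large steps, or phases that are cut off while the loss is still falling quickly. The upper bound is proved only at depth two.

## 4 Conclusion

Exact neuron selection, strict descent and unlimited retraining do not make Neuron Pursuit efficient. It can need exponentially many iterations in dimension three, at every depth, and the exponential order is sharp for two-layer univariate regression. A polynomial guarantee will therefore need assumptions on the data or a change to the algorithm. Finding the weakest such assumptions, and proving termination for deeper networks, remain open.

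## Appendix A. Key Lemmata

This appendix constructs the counter. Recursive doubling is the usual pattern of examples in the style of Klee and Minty. Here it must be realized by second differences on a line.

Let $\theta$ be a sufficiently small absolute constant that is a power of $1/2$. In this appendix, $O(\cdot)$ hides absolute constants, and $x\simeq y$ means $x=(1+O(\theta))y$. Put
$$N=4k+1,\qquad K_m=\theta^{-3(m+1)}.$$
The elements of $[N]$ are called *sites*. For $m\in[k]$, the sites $4m-3,4m-2,4m-1$ form *module $m$*, and site $4m$ is a *buffer*. Set $\theta_j=1/K_{k+2}$ at buffers and $\theta_j=\theta$ elsewhere. Define $0=\xi_0<\dots<\xi_{N+1}<1$ by
$$h_0=\tfrac12,\qquad h_j=\theta_jh_{j-1},\qquad \xi_{j+1}=\xi_j+h_j .$$

Let $\mathbf D$ have the columns
$$\mathbf d_j=\mathbf e_{j+1}-(1+\theta_j)\mathbf e_j+\theta_j\mathbf e_{j-1}\in\mathbb R^{\{0,\dots,N+1\}},\qquad j\in[N].$$
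If $\mathbf F$ lists the values at $\boldsymbol\xi$ of a linear spline with knots in $\boldsymbol\xi$, then
$$\mathbf d_j^\top\mathbf F=h_j\cdot(\text{jump of the slope at }\xi_j).\tag{2}$$
In particular, the $\mathbf d_j$ form a basis of $\{\mathbf 1,\boldsymbol\xi\}^\perp$. The matrix $\mathbf M=\mathbf D^\top\mathbf D$ is pentadiagonal, with
$$M_{jj}\simeq2,\qquad M_{j,j+1}\simeq-1,\qquad M_{j,j+2}=\theta_{j+2}.$$
After deleting the buffers, it is within $O(\theta)$ in operator norm of a block-diagonal matrix with least eigenvalue $2-\sqrt2$. Hence
$$\|\mathbf D\boldsymbol\lambda\|^2\ge\tfrac12\|\boldsymbol\lambda\|^2\quad\text{if }\boldsymbol\lambda\text{ vanishes at the buffers.}\tag{3}$$

Finally, define $\mathbf p\in\mathbb R^N$ by
$$(p_{4m-3},p_{4m-2},p_{4m-1})=(-1)^m(K_{m-1},K_{m-1},K_m),\qquad p_{4m}=K_{k+2},\qquad p_N=(-1)^kK_{k+1}.$$

In the next definition, $z_j$ will measure the bend of the network at site $j$, and $h_j\lambda_j$ the correlation of a knot at that site with the residual.

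**Definition.** A *pursuit* of length $E$ consists of vectors $\mathbf z^e,\boldsymbol\lambda^e\in\mathbb R^N$ for $e\in[E]$, and choices $(j_e,s_e)\in[N]\times\{\pm1\}$ for $e<E$, such that:

- **(P1)** $\|\mathbf z^e+\mathbf M\boldsymbol\lambda^e-\mathbf p\|_\infty\le1$, and $z_j^e\lambda_j^e=0$ for all $j$.
- **(P2)** $s_eh_{j_e}\lambda^e_{j_e}\ge\frac12\max_jh_j|\lambda_j^e|>0$.
- **(P3)** If $sz_j^{e'}>0$, then $(j,s)$ is chosen before step $e'$. If also $sz_j^e<0$ with $e<e'$, then it is chosen at a step in $[e,e')$.
- **(P4)** $\|\mathbf D\boldsymbol\lambda^{e'}\|^2\le\|\mathbf D\boldsymbol\lambda^e\|^2+1$ whenever $e<e'$.

**Lemma 4.** *If a pursuit has $\|\boldsymbol\lambda^E\|_\infty\le1$, then $E>2^k$.*

**Proof.** *Step 1: the buffers.* By (P1), $z_N^E\ne0$, so site $N$ is chosen at some step $e_0<E$. At that step, (P2) gives $|\lambda_j|\le2\theta^{N-j}|\lambda_N|$ and $\lambda_N\neq0$. Thus $z_N=0$, and row $N$ of (P1) yields $\lambda_N\simeq p_N/2$. It follows that $\|\mathbf D\boldsymbol\lambda^{e_0}\|\le2K_{k+1}$.

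From now on, consider only steps $e\ge e_0$. By (P4), $\|\mathbf D\boldsymbol\lambda\|\le3K_{k+1}$. Hence $z_{4m}\ge K_{k+2}-6K_{k+1}-1>0$, so $\boldsymbol\lambda$ vanishes at all buffers. By (3), $\|\boldsymbol\lambda\|\le5K_{k+1}$.

Call a step *$m$-quiet* if $|\lambda_j|\le1$ for all $j<4m$. A step that chooses a site $j'\ge4m$ is $m$-quiet, by (P2) and because $h_{j'}/h_j\le1/K_{k+2}$ for $j<4m$. In particular, $e_0$ and $E$ are $k$-quiet.

*Step 2: the equations of one module.* For $i\in[3]$, put $\hat\lambda_{m,i}=(-1)^m\lambda_{4m-4+i}$, and define $\hat z_{m,i}$ likewise. Site $N$ is treated as the first site of module $k+1$.

For $m\ge2$, let $J$ be the set of non-buffer sites before module $m$. Multiply the rows $j\in J$ of (P1) by $\lambda_j$ and add them. Using $z_j\lambda_j=0$ and (3), we get
$$\|\boldsymbol\lambda_J\|\le4K_{m-1}+2\theta|\hat\lambda_{m,1}|.$$
The earlier modules enter only the first row of module $m$, with coefficient $\theta$. Their contribution is therefore $O(\theta K_{m-1})+O(\theta^2)\hat\lambda_{m,1}$. Absorbing it, we obtain for every $m\in[k]$
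$$\hat{\mathbf z}_m+\begin{pmatrix}2&-1&\theta\\-1&2&-1\\\theta&-1&2\end{pmatrix}\hat{\boldsymbol\lambda}_m=\begin{pmatrix}K_{m-1}\\K_{m-1}\\C_m\end{pmatrix},\qquad |C_m-K_m-\theta\hat\lambda_{m+1,1}|\le1.\tag{4}$$
Here each matrix entry and each $K_{m-1}$ carries a factor $1+O(\theta)$. In the same way, row $N$ shows that either $\hat\lambda_{k+1,1}=0$ or $\hat\lambda_{k+1,1}\simeq-K_{k+1}/2$.

Suppose that $|C_m|\ge K_m/2$, so that $K_{m-1}=O(\theta^3)|C_m|$. The vector $\hat{\mathbf z}_m$ vanishes on the support of $\hat{\boldsymbol\lambda}_m$. Solving (4) for each possible support gives the following, up to factors $1+O(\theta)$.

| Support | $\hat{\boldsymbol\lambda}_m$ | Entries of $\hat{\mathbf z}_m$ used below |
|---|---|---|
| $\{1,2,3\}$ | $C_m(1/4,\,1/2,\,3/4)$ | |
| $\{2,3\}$ | $C_m(0,\,1/3,\,2/3)$ | $\hat z_{m,1}\simeq C_m/3$ |
| $\{1,3\}$ | $C_m(-\theta/4,\,0,\,1/2)$ | |
| $\{3\}$ | $C_m(0,\,0,\,1/2)$ | $\hat z_{m,1}\simeq-\theta C_m/2,\ \ \hat z_{m,2}\simeq C_m/2$ |
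| subset of $\{1,2\}$ | nonnegative | |

Thus either $\hat\lambda_{m,1}\ge0$ or $\hat\lambda_{m,1}\le-\theta K_m/10$. For $m\geq2$, these cases give $C_{m-1}\ge K_{m-1}-1$ and $C_{m-1}\le-K_{m-1}$, respectively. Downward induction, starting from site $N$, proves that at every step and for every $m\in[k]$,
$$|C_m|\ge K_m/2,\qquad C_m<0\iff\hat\lambda_{m+1,1}<0.\tag{5}$$

The weights $h_j$ within a module have ratios $1:\theta:\theta^2$. The table and (P2) therefore imply:

- **(a)** If the third site is chosen, the support is $\{3\}$. So $\hat z_{m,1}<0$ or $\hat z_{m,2}<0$.
- **(b)** If the second site is chosen while $\hat\lambda_{m,2}<0$, the support is $\{2,3\}$ and $C_m<0$. So $\hat z_{m,1}<0$.

*Step 3: doubling.* At an $m$-quiet step, (4) shows that $\hat z_{m,1},\hat z_{m,2}>0$ and that $\hat z_{m,3}$ has the sign of $C_m$. In particular, $\hat\lambda_{m,1}=0$.

Let $e<e'$ be $m$-quiet steps at which $C_m$ has opposite signs. By (P3), the third site of module $m$ is chosen in $[e,e')$. By (a), $\hat z_{m,1}$ or $\hat z_{m,2}$ is negative at that step. In the second case, (P3) and (b) give an earlier step in $[e,e')$ with $\hat z_{m,1}<0$.

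In both cases, (P3) now gives a step $e''\in(e,e')$ at which the first site is chosen with $\hat\lambda_{m,1}<0$. If $m\ge2$, the steps $e<e''<e'$ are all $(m-1)$-quiet, and by (5) the signs of $C_{m-1}$ at these steps are $+,-,+$.

By (5), $C_k$ is negative at $e_0$ and positive at $E$. Applying the subdivision for $m=k,\dots,1$ cuts $[e_0,E]$ into $2^k$ intervals of positive integer length. ∎

## Appendix B. Proofs Omitted from Section 3

### B.1 Proof of Theorem 1

Let $q$ be a sufficiently small power of $1/2$, and set
$$R=q^{-2},\qquad \mu=(1-\alpha)q^{10},\qquad \delta_0=q^{10},\qquad T_0=q^{-13}.$$
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $q\to0$ with $k$ and $\alpha$ fixed. They are uniform in $L$, $\delta$, time, and the first $2^k$ iterations.

**Main samples.** Define $\mathbf Y$ by $Y_0=Y_1=0$ and $\mathbf D^\top\mathbf Y=\mathbf p$. Let $\boldsymbol\zeta=(-5,15,-15,5)$. For $0\le j\le N+1$, *cluster $j$* consists of the four samples
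$$\mathbf x_{jc}=(x_{jc},1,0),\qquad x_{jc}=q^3\xi_j+(2c-5)q^{10},\qquad y_{jc}=1+\zeta_c+q^6Y_j,\qquad c\in[4].$$
Note that $\sum_c\zeta_c\mathbf x_{jc}=\mathbf 0$ and $|x_{jc}|\le q^3$. The two middle points of the cluster are $\kappa_j^s=q^3\xi_j+sq^{10}$, for $s=\pm1$.

**Auxiliary samples.** Let $\Psi$ be the odd, continuous, piecewise linear function with the following slopes.

| Interval | $(0,1)$ | $(1,R)$ | $(R,R+1)$ | $(R+1,R+2)$ | $(R+2,2R+2)$ | $(2R+2,\infty)$ |
|---|---|---|---|---|---|---|
| Slope | $1$ | $-1$ | $0$ | $-2$ | $1$ | $0$ |

It has compact support and satisfies $|\Psi(u)|\le|u|$. Also, $\Psi(u)\le1$ for $u\ge-1$. For each of its ten breakpoints $\tau$, let $\gamma_\tau$ be the jump of $\Psi'$ there, and add the sample
$$\mathbf x_\tau=q^{10}(-\tau,1,1),\qquad y_\tau=q^{10}+\gamma_\tau .$$
Then $\|\mathbf x_\tau\|=O(q^8)$. Since $\Psi(u)=\sum_\tau\gamma_\tau(u-\tau)_+$ has compact support,
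$$\sum_\tau\gamma_\tau\mathbf x_\tau=\mathbf 0,\qquad \sum_\tau\gamma_\tau\sigma(\mathbf a^\top\mathbf x_\tau)=\mu|a_1|\,\Psi\Big(\frac{a_2+a_3}{a_1}\Big).\tag{6}$$
The last expression is read as zero when $a_1=0$.

There are $4(N+2)+10=16k+22$ samples in all, and their inputs are non-parallel. Put
$$\mathcal L_0=250(N+2)+\tfrac12\sum_\tau\gamma_\tau^2 .$$

**Regular networks.** Consider networks in which every hidden layer after the first has one neuron. Denote the first-layer neurons by $(\mathbf a_\nu,b_\nu)$, where $\nu=0$ is the original one and at most $2^k$ others have been added. Denote the remaining scalar weights by $w_3,\dots,w_L$. Put
$$P=w_3\cdots w_L,\qquad \boldsymbol\beta=Pb_0\mathbf a_0,\qquad A_\nu=|b_\nu a_{\nu,1}|\quad(\nu\ge1),$$
with $P=1$ if $L=2$.

An added neuron has *type* $(j,s)\in[N]\times\{\pm1\}$ and *tilt* $v$ if
$$\operatorname{sign}b=s,\qquad \mathbf a=a_1(1,-\kappa_j^s,\,sv),\qquad a_1\ne0,\qquad 0\le v\le R+\tfrac32 .$$
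We then write $u=v-s\kappa_j^s$. An added neuron is *retired* if it is zero or has tilt $v\ge R+\frac12$. The network is *regular* if the following hold.

- **(R1)** $|b_\nu|=\|\mathbf a_\nu\|$ for all $\nu$, and $b_0>0$. If $L\ge3$, then $w_3=\dots=w_L>0$, and $\sum_\nu b_\nu^2-w_3^2$ equals $\delta^2/2$ times the number of added neurons.
- **(R2)** Every added neuron is zero or has a type.
- **(R3)** At each site, all neurons that are not retired have the same sign.
- **(R4)** $|\beta_1|+\sum A_\nu\le q^{5/2}$, $\ |\beta_2-1|+|\beta_3|\le q^{1/2}$, and $\|\mathbf a_\nu\|^2\le q$ for $\nu\ge1$.

We record some consequences. We have $Pb_0^2=\|\boldsymbol\beta\|=1+o(1)$. If $L\ge3$, then also $P=w_3^{L-2}$ and $b_0^2=w_3^2+O(q)$. Considering $w_3\ge1$ and $w_3\le1$ separately gives $P,b_0=1+o(1)$, uniformly in $L$.

By (R4), both $\boldsymbol\beta^\top\mathbf x_i$ and $P\sum_\nu b_\nu\sigma(\mathbf a_\nu^\top\mathbf x_i)$ equal $1+O(q^{1/2})$ times the second coordinate of $\mathbf x_i$. So neuron $0$ and all deeper neurons have positive pre-activations, and on the data
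$$f(\mathbf x)=\boldsymbol\beta^\top\mathbf x+P\sum_{\nu\ge1}b_\nu\sigma(\mathbf a_\nu^\top\mathbf x).\tag{7}$$
With $g(\mathbf a)=\sum_ir_i\sigma(\mathbf a^\top\mathbf x_i)$, each first-layer neuron obeys
$$\dot{\mathbf a}=Pb\sum_ir_i\sigma'(\mathbf a^\top\mathbf x_i)\mathbf x_i,\qquad \dot b=Pg(\mathbf a).\tag{8}$$

Let $F_j=q^{-6}\big(f(q^3\xi_j,1,0)-1\big)$. Along the main inputs, $f$ has Lipschitz constant $O(q^{5/2})$. Therefore
$$r_{jc}=\zeta_c+q^6(Y_j-F_j)+O(q^{25/2}),\qquad r_\tau=\gamma_\tau+O(q^{10}).\tag{9}$$
Expanding the squares, and using (6) for the auxiliary samples, gives
$$\mathcal L=\mathcal L_0+2q^{12}\|\mathbf Y-\mathbf F\|^2-\mu P\sum A_\nu\Psi(u_\nu)+O(q^{25/2}).\tag{10}$$
Moving each knot to the center of its cluster changes $\mathbf F$ by $O(q^{13/2})$. Hence (2) gives
$$\mathbf d_j^\top\mathbf F=(1-\alpha)Ph_jq^{-3}\sum_{\nu\text{ at site }j}s_\nu A_\nu+O(q).\tag{11}$$

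**Lemma 5.** *If $\epsilon_0$ is small enough, the first training phase reaches a time $t_1$ at which the network is regular, $\beta_3=O(q^3)$, and $\mathcal L=\mathcal L_0+O(q^{12})$.*

**Proof.** For fixed signs of the scalar weights, the output is $|b_0P|\varphi(\mathbf a_0^\top\mathbf x)$, where $\varphi$ is positively homogeneous and $1$-Lipschitz. For a unit vector $\mathbf a$,
$$\sum_iy_i\varphi(\mathbf a^\top\mathbf x_i)=4(N+2)\varphi(a_2)+O(q^3).$$
If $a_2$ and all scalar weights are positive, then $\varphi(a_2)=a_2$. Otherwise, $\varphi(a_2)\le\alpha|a_2|$. So every maximizer has positive scalar weights and a direction close to $(0,1,0)$. By the AM–GM inequality, all its layers have equal norm.

Near $(0,1,0)$, the sum equals $\mathbf a^\top\mathbf m+O(q^8)$, where $\mathbf m=\sum_{j,c}(1+q^6Y_j)\mathbf x_{jc}$. The maximizing direction is thus within $O(q^4)$ of $\mathbf m/\|\mathbf m\|$. It lies in the interior of the convex cone
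$$\mathcal C=\{\mathbf a:|a_1|+|a_3|\le2q^3a_2\}.$$

While $\mathbf a_0\in\mathcal C$ and $\beta_2\le1$, all pre-activations are positive, and
$$\dot{\mathbf a}_0=\|\mathbf a_0\|^{L-1}\Big[\sum_{j,c}\big(1-\beta_2+O(q^6)\big)\mathbf x_{jc}+O(q^{18})\Big].$$
Choose $B=O(1)$ so that all coefficients in this sum are at least $q^6$ when $1-\beta_2\ge Bq^6$. In that range, the bracket lies in $\mathcal C$ and has second coordinate at least $q^6$. So $\mathbf a_0$ stays in the interior of $\mathcal C$, and $\dot a_{0,2}$ is bounded below by a positive number depending on $q,\delta,L$.

Hence $1-\beta_2$ reaches $Bq^6$ at a finite time $t_1$. By (1), the phase cannot end earlier if $\epsilon_0$ is small. At $t_1$ we have $\beta_1,\beta_3=O(q^3)$ and $\mathbf F=O(1)$. The network is regular, and (10) gives the loss. ∎

For a neuron of type $(j,s)$, define its normalized correlation with the main samples by
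$$\Theta=\frac{s}{\mu|a_1|}\sum_{i\text{ main}}r_i\sigma(\mathbf a^\top\mathbf x_i).$$
Call an insertion *admissible* if it is made in the first layer, lowers the loss, and preserves (R2) and (R3).

**Lemma 6.** *From time $t_1$ on, as long as all insertions are admissible, the network is regular and*
$$\|\mathbf Y-\mathbf F\|=O(1),\qquad |\beta_1|+\sum A_\nu=O(q^3).\tag{12}$$
*A retired neuron stays retired. A neuron with $\Theta\le-10$ throughout an interval of length $T_0$ is retired at the end of that interval.*

**Proof.** We assume regularity up to some time, and show that it persists a little longer. Regularity is also preserved under limits, so this suffices. Property (R1) follows from the conservation laws, and from the fact that an inserted neuron has $|b|=\|\mathbf a\|=\delta/\sqrt2$. By (8) and (R1), $|\dot b|\le O(1)|b|$. Thus zero neurons stay zero, and the others do not vanish in finite time.

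*Step 1: amplitudes.* The loss has not increased since $t_1$. Together with (10) and $\Psi(u_\nu)\le1$, this gives $\|\mathbf Y-\mathbf F\|=O(1)$. A retired neuron has $A_\nu\le\|\mathbf a_\nu\|^2/R\le q^3$. So (11) and (R3) give $\sum A_\nu=O(q^3)$. Evaluating (7) at the centers of clusters $0$ and $1$ gives $\beta_1=O(q^3)$ and $\beta_2=1+O(q^6)$. This proves (12). By (9), it follows that $r_{jc}=\zeta_c+O(q^6)$ and $\Theta=O(1/q)$.

*Step 2: knots do not move.* Take a neuron of type $(j,s)$, and let $\psi=\mathbf a^\top(\kappa_j^s,1,0)$, which is currently zero. For a short time, its other main pre-activations keep their signs. The labels $\zeta_c$ cancel on every other cluster. So, whenever $\psi\ne0$, (8) gives
$$\dot\psi=Pb\big((1-\alpha)S+o(1)\big),$$
where $S$ is the sum of $\zeta_c$ over the points of cluster $j$ with positive pre-activation. For either sign of $a_1$, we have $sS\in\{-5,-10\}$ if $\psi>0$, and $sS\in\{5,10\}$ if $\psi<0$. Hence $\psi^2$ cannot increase, and $\psi$ stays zero.

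*Step 3: the tilt.* Write $\kappa=\kappa_j^s$ and $\omega=\|\mathbf a\|/|a_1|=(1+\kappa^2+v^2)^{1/2}$. From (6), (8) and (9),
$$\frac{d}{dt}\|\mathbf a\|=P\mu|a_1|\big(\Theta+\Psi(u)+O(q^8\omega)\big),\qquad \frac{d}{dt}\big(|a_1|v\big)=P\mu\|\mathbf a\|\big(\Psi'(u)+O(q^{10})\big).\tag{13}$$
At a breakpoint, $\Psi'(u)$ denotes some value between the two adjacent slopes. Differentiating $v/\omega=|a_1|v/\|\mathbf a\|$ yields
$$\dot v=\frac{P\mu\omega}{1+\kappa^2}\,Q,\qquad Q=\omega^2\Psi'(u)-v\big(\Theta+\Psi(u)\big)+O(q^4).$$
Since $v\kappa=O(q)$ and $\Theta=o(R)$,
$$Q=\begin{cases}1-v\Theta+o(1),&|u|<1,\\ -1-v(2+\Theta)+o(1),&1<u<R,\\ (1+o(1))R^2,&R<u<R+1,\\ -(1+o(1))R^2,&R+1<u<R+2.\end{cases}$$
Thus $\dot v>0$ near $v=0$ and near $v=R+\frac12$, and $\dot v<0$ near $v=R+\frac32$. This preserves (R2) and makes retirement permanent, which in turn preserves (R3).

If $\Theta\le-10$, then $Q\ge\frac12$ for all $v\in[0,R+\frac12]$, including at the breakpoints. So $\dot v\ge\mu/4$, and the neuron retires within time $4(R+1)/\mu\le T_0$.

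*Step 4: the remaining bounds.* By (13), $\|\mathbf a\|$ can increase only when $v=O(1/q)$. At such times $\|\mathbf a\|^2=A\omega=O(q^2)$. Each added neuron starts with $\|\mathbf a\|^2\le q^{20}$, so $\|\mathbf a\|^2=O(q^2)$ at all times.

By (7) and Step 1, $f(\mathbf x_\tau)=q^{10}(1+\beta_3+O(q))$. Since $\sum_\tau\gamma_\tau=0$,
$$\dot a_{0,3}=-10Pb_0q^{20}\big(\beta_3+O(q)\big).$$
Here $\beta_3=(1+o(1))a_{0,3}$, and this quantity starts at $O(q^3)$. It therefore remains $O(q)$.

All inequalities in (R4) thus hold with room to spare. They persist for a short time, and they survive the insertion of a neuron of norm $\delta\le q^{10}$. ∎

We now fix $\epsilon_0$. By (1) and the Cauchy–Schwarz inequality, the weights travel at most $\sqrt{T_0\epsilon_0}$ during the last $T_0$ time units of a finite phase. Choose $\epsilon_0$ so small that Lemma 5 applies and that, in this *window*, the weights, $P$ and the residuals stay within $q^{40}$ of their final values. A phase taken to its limit also contains such a window.

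**Lemma 7.** *Suppose all insertions so far are admissible. At the end of the current iteration there are $\mathbf z,\boldsymbol\lambda\in\mathbb R^N$ such that:*

1. *(P1) holds, and $sz_j>0$ only if some neuron of type $(j,s)$ is not retired.*
2. *$\mathcal L=\mathcal L_0+2q^{12}\big(\|\mathbf D\boldsymbol\lambda\|^2+o(1)\big)$.*
3. *If $\|\boldsymbol\lambda\|_\infty>1$, the next insertion is admissible and has positive NCF value, and its type satisfies (P2).*

**Proof.** *Step 1: the correlation.* In the window, $\dot{\mathbf a}_0=Pb_0\sum_ir_i\mathbf x_i$ is constant up to $O(q^{40})$, while $\mathbf a_0$ moves by $O(q^{40})$. So $\sum_ir_i\mathbf x_i=O(q^{40})$. By (6) and (9), the auxiliary samples contribute $O(q^{18})$ to this sum.

Consequently, the main residual is within $O(q^{15})$ of its projection $\bar{\mathbf r}$ onto the orthogonal complement of the affine functions of $x_{jc}$. Define
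$$G(\kappa)=\sum_{j,c}\bar r_{jc}(x_{jc}-\kappa)_+ .$$
This function is piecewise linear and vanishes outside the range of the $x_{jc}$. For $\mathbf a=a_1(1,-\kappa,\rho)$, we get
$$g(\mathbf a)=(1-\alpha)|a_1|\big(G(\kappa)+q^{10}\Psi(\rho-\kappa)\big)+\Delta(\mathbf a),\tag{14}$$
where $\Delta(\mathbf 0)=0$ and $\Delta$ has Lipschitz constant $O(q^{15})$. If $a_1=0$, then $g=\Delta$. Similarly, throughout the window, a neuron of type $(j,s)$ has
$$\Theta=sq^{-10}G(\kappa_j^s)+o(1).\tag{15}$$

By (9) and the orthogonality of $\bar{\mathbf r}$, the vector $\mathbf Y-\mathbf F$ has inner products $O(q)$ with $\mathbf 1$ and $\boldsymbol\xi$. So $\mathbf Y-\mathbf F=\mathbf D\boldsymbol\lambda'+O(q)$ for some $\boldsymbol\lambda'$. Applying (2) to the spline $(\xi-\xi_j)_+$ gives
$$G(\kappa)=4q^9h_j\lambda_j'+O(q^{10})\quad\text{on cluster }j\in[N].\tag{16}$$
On the two end clusters, $G=O(q^{10})$.

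*Step 2: parts 1 and 2.* Call an added neuron *large* if its final norm satisfies $\|\mathbf a\|\ge q^{10}$. Its tilt varies by $o(1)$ in the window. We claim that its final values satisfy $v<3$ and $|\Theta|\le4$. Indeed, (13) shows the following throughout the window.

- If $3\le v\le R-1$, then $|a_3|=|a_1|v$ decreases at a rate of at least $q^{21}$.
- If $v>R-1$, then $\|\mathbf a\|$ decreases at a rate of at least $q^{21}$.
- If $v<3$ and $|\Theta|>4$, then $\|\mathbf a\|$ changes monotonically at a rate of at least $q^{21}$.

Each case contradicts the choice of the window. Hence a large neuron is not retired, and by (15) and (16) its site has $\lambda_j'=O(q)$.

Define
$$z_j=(1-\alpha)Ph_jq^{-3}\sum_{\text{large }\nu\text{ at site }j}s_\nu A_\nu,\qquad \lambda_j=\begin{cases}\lambda_j',&z_j=0,\\0,&z_j\ne0.\end{cases}$$
Then $\boldsymbol\lambda=\boldsymbol\lambda'+O(q)$, and (11) gives $\mathbf z=\mathbf D^\top\mathbf F+O(q)$. Thus $\mathbf z+\mathbf M\boldsymbol\lambda=\mathbf p+O(q)$, which proves part 1. Since large neurons have $v<3$, the sum in (10) is $O(q^3)$. This proves part 2.

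*Step 3: the best first-layer neuron.* Suppose that $\|\boldsymbol\lambda\|_\infty>1$. By (16),
$$\Lambda:=\max|G|=4q^9\max_jh_j|\lambda_j|+O(q^{10})\ge3h_Nq^9 .$$
The first-layer NCF is $Pb\,g(\mathbf a)$. Its maximizers therefore have $|b|=\|\mathbf a\|$, a direction maximizing $|g|$ on the unit sphere, and $\operatorname{sign}b=s:=\operatorname{sign}g(\mathbf a)$.

On the unit sphere, $|a_1\Psi(\rho-\kappa)|\le|a_2+a_3|\le\sqrt2$. Taking $\rho=0$ in (14) shows that $\max|g|\ge(1-\alpha)\Lambda-O(q^{10})$. A maximizing unit vector therefore satisfies
$$|a_1|\,sG(\kappa)\ge\Lambda-O(q^{10}).\tag{17}$$
In particular, $|\kappa|\le q^3$ and $\rho=O(q^{1/2})$, so $\Psi(\rho-\kappa)=\rho-\kappa$.

Fix $\rho$ and the sign of $a_1$, and vary $\kappa$ over $[-q^3,q^3]$ on the unit sphere. By (14),
$$\frac{\sqrt{1+\rho^2}}{1-\alpha}\,sg(\mathbf a)=sG(\kappa)+sq^{10}\rho+\Delta_1(\kappa),$$
where $\Delta_1=O(q^{13})$ has Lipschitz constant $o(1)$.

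Inside each cluster, the three slopes of $G$ are $-5,10,-5$, up to $O(q^6)$. Between clusters, $G$ is affine. So for every $\kappa$ there is a cluster $j$ with
$$sG(\kappa_j^s)-sG(\kappa)\ge\min\big(|\kappa-\kappa_j^s|,\,q^{10}\big).$$
The error $\Delta_1$ cannot compensate for this difference unless $\kappa=\kappa_j^s$. Hence the maximizer has $\kappa=\kappa_j^s$ exactly. By (16) and (17), $j\in[N]$ and $(j,s)$ satisfies (P2).

If $s\rho<0$, replacing $\rho$ by $-\rho$ would increase $sg$ by at least $(\mu-O(q^{15}))|\rho|$. So $s\rho\ge0$, and the neuron has type $(j,s)$.

*Step 4: deeper layers.* A candidate in a layer $l\ge2$ has NCF value at most $O(1)\,|\sum_ir_i\varphi(\mathbf x_i)|$, where $\varphi=\sigma(\mathbf c^\top\boldsymbol\phi_1)$ and $\|\mathbf c\|=O(1)$. This is uniform in $L$, since every partial product of the $w_l$ lies between $1$ and $P$.

By (12), $a_{0,1}=O(q^3)$, and $a_{\nu,1}^2\le A_\nu=O(q^3)$ for $\nu\ge1$. Along the main inputs, $\varphi$ is therefore bounded and has Lipschitz constant $O(q^{3/2})$. The numbers $\zeta_c$ sum to zero on each cluster. The numbers $\bar r_{jc}-\zeta_c$ are $O(q^6)$ and sum to zero overall. So the main samples contribute
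$$O\big(q^{3/2}(q^{10}+q^6q^3)\big)+O(q^{15}).$$
On the auxiliary samples, $\|\boldsymbol\phi_1\|=O(q^{10}q^{3/2}R)=O(q^{19/2})$. Every deeper NCF is thus $o(q^9)$, whereas the first-layer maximum is at least $(1-\alpha)h_Nq^9$. Hence NP selects the first layer.

*Step 5: admissibility.* By (15), (16) and (17), every neuron of type $(j,-s)$ has $\Theta\le-10$ throughout the window. By Lemma 6 it is retired, so the insertion preserves (R3). The deeper pre-activations stay positive. The loss therefore changes by $-\delta^2\max\mathcal N_1+O(\delta^4)$, which is negative because $\delta^2\le q^{20}$. ∎

**Proof of Theorem 1.** Apply Lemma 7 at the ends of successive iterations. Suppose that $\|\boldsymbol\lambda^E\|_\infty\le1$ for a first time $E\le2^k$. All insertions up to then are admissible. We claim that the vectors $\mathbf z^e,\boldsymbol\lambda^e$ and the inserted types form a pursuit.

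Properties (P1) and (P2) are in Lemma 7. Property (P4) follows from part 2 of that lemma and the monotonicity of the loss.

For (P3), suppose that $sz_j^{e'}>0$. Then some neuron of type $(j,s)$ is present and not retired at step $e'$. If also $sz_j^e<0$, then by (R3) all neurons of type $(j,s)$ present at step $e$ were retired. Retirement is permanent, so a new one was inserted in between.

Lemma 4 now gives $E>2^k$, a contradiction. Hence all insertions in the first $2^k$ iterations are admissible, and $\mathcal L\ge\mathcal L_0-o(1)$ at their end. Since $\mathcal L(\mathbf 0)=\mathcal L_0+2(N+2)+o(1)$,
$$\mathcal L/\mathcal L(\mathbf 0)\ge250/252-o(1)>0.99 .$$

It remains to bound the bit length. The proof uses a fixed number of estimates, none of which compounds over the iterations. Each hidden constant is bounded by a fixed polynomial in $2^k$, $\|\mathbf Y\|_\infty$, $1/h_N$ and $1/(1-\alpha)$. For fixed $\alpha$, these are all $2^{O(k^2)}$. So we may take $q=2^{-O(k^2)}$, and all entries of the dataset are dyadic rationals with $O(k^2)$ bits. ∎

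### B.2 Proof of Corollary 2

We use the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Chapter 1, Section 4). Consider an upper semicontinuous map with compact convex values, and uniformly Lipschitz curves whose position–velocity pairs approach its graph. Any uniform limit of these curves solves the inclusion. The map defining gradient flow in Section 2 has these properties, jointly in the weights and the data.

Suppose the corollary fails along a sequence $\eta_0\to0$. We pass to subsequences, one iteration at a time, to obtain a limiting $(T,\epsilon)$-run on the unperturbed data.

First, we may assume that the selected layer is constant and that the selected weights converge. Their limit is an exact maximizer. Indeed, the objective of the first iteration is continuous in the data. The later NCFs are continuous in the weights and data near a regular network, because its deeper pre-activations are positive.

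Next, every block except the last lowers the loss by more than $\epsilon$. The number of blocks is therefore bounded, and we may assume it is constant.

Interpolate the iterates linearly, and stop them if they leave a large ball whose interior contains all the trajectories in Lemmas 5 and 6. By the Arzelà–Ascoli theorem and the convergence theorem, a subsequence converges uniformly to a gradient flow. This flow stays in the interior of the ball, so eventually no curve is stopped. Its last block has length $T$ and lowers the loss by at most $\epsilon$.

After $2^k$ iterations we obtain a $(T,\epsilon)$-run with $\mathcal L\le0.99\,\mathcal L(\mathbf 0)$. This contradicts Theorem 1. ∎

### B.3 Proof of Theorem 3

Let $\mathbf X$ have the inputs as its columns, and suppose that they are non-parallel. If $r_i\ne0$, the function $\mathbf a\mapsto\mathbf r^\top\sigma(\mathbf X^\top\mathbf a)$ has a kink at a generic point of $\mathbf x_i^\perp$. So it is not identically zero unless $\mathbf r=\mathbf 0$.

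It follows that the vectors $\sigma(\mathbf X^\top\mathbf a)$ span $\mathbb R^n$, and that $n$ neurons fit any labels. The identity $\sigma(x)-\sigma(-x)=(1+\alpha)x$ carries this fit through further layers of width two.

**Part 1.** We adapt the classical termination argument for active-set methods (Wolfe, 1976). Partition $\mathbb R^d$ into cells according to the vector $\operatorname{sign}(\mathbf X^\top\mathbf a)\in\{-1,0,1\}^n$. For each cell $\mathcal F$, let
$$U_{\mathcal F}=\operatorname{span}\{\sigma(\mathbf X^\top\mathbf a):\mathbf a\in\mathcal F\}.$$

The limit of a gradient flow is stationary, by upper semicontinuity and convexity. At such a limit, a neuron $(\mathbf a,b)$ with $b\ne0$ satisfies $\sum_ir_i\sigma'(\mathbf a^\top\mathbf x_i)\mathbf x_i=\mathbf 0$ for some allowed values of $\sigma'(0)$. Taking inner products with the vectors in its cell $\mathcal F$ gives $\mathbf r\perp U_{\mathcal F}$.

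Let $U$ be the sum of these spaces over all neurons with $b\neq0$. The output lies in $U$ and the residual is orthogonal to $U$. Hence $U$ determines the residual.

An arrangement of $n$ hyperplanes has at most $\sum_{j\le d}2^j\binom nj\le(2n+1)^d$ cells, and $U$ is a sum of at most $n$ of the spaces $U_{\mathcal F}$. So at most $(2n+1)^{dn}$ residuals can occur, regardless of the width. If $d=2$, there are at most $4n$ cells with a nonzero sign vector, and so at most $16^n$ residuals.

For each nonzero residual, the NCF has a positive maximum $\mathcal N$. An insertion changes the loss by $-\delta^2\mathcal N+O(\delta^4)$, where the constant depends only on the inputs. For small $\delta$, this is negative for all of the finitely many nonzero residuals. Therefore no residual repeats before the loss reaches zero.

**Part 2.** Delete the auxiliary samples and the third coordinate from the construction. This leaves $16k+12$ samples. The proofs in Appendix B.1 apply with the auxiliary terms omitted, $v\equiv0$, and "retired" meaning zero. The only exception is the rotation into retirement, which was used in Step 5 of Lemma 7. We replace it as follows.

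During a phase, the knots are fixed. The weights therefore stay in a linear subspace, where they follow a bounded gradient trajectory of a polynomial. Every bounded gradient trajectory of a real-analytic function converges (Łojasiewicz, 1984), so the limit exists.

At the limit, (8) gives $g(\mathbf a)=0$ for every neuron. In Step 5, a nonzero neuron of type $(j,-s)$ would have $\Theta\le-10$, and hence $g(\mathbf a)\ne0$. So no such neuron remains, and (R3) is preserved. The rest of the proof is unchanged. ∎
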